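# Sharp Convergence Thresholds for Higher Order Lower Bounds on the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial lower bounds of Leisink and Kappen improve with every order once their variational parameters are optimized. In this article we ask whether they reach the partition function, and at which order. For a general model we give a necessary and sufficient condition: a Poisson process must cross an explicit boundary infinitely often. A finite Rényi divergence of order $1.2784\ldots$ between reference and model is enough, and no smaller order is. For large Boltzmann machines with a differentiable free energy, the captured fraction of the partition function jumps from zero to one at a critical order, given by a Kullback–Leibler divergence to a machine with reversed weights. For the SK-model with a uniform reference, this order is the mean energy.

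## 1 INTRODUCTION

The mean field bound on a partition function was extended to third order in (Leisink and Kappen, 2001) and to every odd order in (Leisink and Kappen, 2002). The latter article shows that the optimized bounds never decrease with the order, and notes that for finitely many states they converge, because the family contains the Taylor polynomials. It also warns that the reference distribution has to be 'flat enough', and observes that an unstable mean field solution can be the better reference at high order. The goal of this article is to determine how flat the reference must be, and how high the order.

The subfamily in which all variational parameters are equal is used for general latent variable models in (Bamler et al., 2017; 2019), where the limit of high order is described as an asymptotic series. For a related cumulant expansion in Gaussian models, (Opper et al., 2013) gives a sufficient condition for convergence. The convergence proofs for the optimized delta expansion in (Buckley et al., 1993) and (Guida et al., 1996) treat particular models and change the reference with the order. We know of no earlier necessary condition for the bounds studied here. The difficulty is that such a condition must exclude every choice of an unbounded number of parameters.

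In section 2 we write the optimized bound as a series with positive terms. Section 3 contains the main tool, a lower bound on its coefficients. In section 4 this gives the exact condition for convergence, for any model in which the bounds are defined.

Section 5 turns to Boltzmann machines and finds the critical order. This plays the role that the sample size of (Chatterjee and Diaconis, 2018) plays for importance sampling. In section 6 we treat continuous models. A Gaussian reference works for a Gaussian model exactly when it overestimates no variance by more than a factor $4.5911\ldots$. At that factor the full family still converges, whereas for equal means the one-parameter family tends to half the partition function.

## 2 THE OPTIMIZED BOUND AS A POSITIVE SERIES

Let $p=e^{H}/Z$ be the model and $q=e^{\tilde H}/\tilde Z$ the reference. Both energies are finite, and the states may be discrete or continuous. Averages over $q$ are written $\langle\cdot\rangle$. We put $X=\log(p/q)$, which differs from $\Delta H=H-\tilde H$ by a constant and satisfies $\langle e^X\rangle=1$. We assume that $X$ is not constant and has finite moments of all orders. Its law under $q$ is $\rho_0$, and $X^*$ denotes the same variable under $p$.

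For even $K$, the polynomial $B_K$ of order $K-1$ is defined through its remainder $r_K(x)=e^x-B_K(x)\ge0$:

$$r_0=e^x,\qquad r_{k+2}''=r_k,\qquad r_{k+2}(\mu_k)=r_{k+2}'(\mu_k)=0 .$$

A constant added to $\Delta H$ can be absorbed in the parameters $\mu_k$. The optimized bound on $Z$ is therefore $ZL_K$, where

$$L_K=\max_{\mu_0,\mu_2,\ldots,\mu_{K-2}}\langle B_K(X)\rangle\le1 .$$

It is convenient to number the parameters backwards, $\nu_j=\mu_{K-2-2j}$.

For a measure $\rho$, let $I_+\rho$ and $I_-\rho$ be the measures with densities $\rho([y,\infty))$ and $\rho((-\infty,y])$. Both operators preserve order, and

$$I_\pm^k\rho(y)=\int\frac{(\pm(x-y))_+^{k-1}}{(k-1)!}\,\rho(dx).$$

Given the parameters, define densities

$$\rho_{j+1}(y)=\begin{cases}I_+^2\rho_j(y)&y>\nu_j\\ I_-^2\rho_j(y)&y<\nu_j .\end{cases}\tag{1}$$

For a smooth convex $f$, Taylor's formula gives

$$\int\big[f(x)-f(\nu_j)-(x-\nu_j)f'(\nu_j)\big]\rho_j(dx)=\int f''\,d\rho_{j+1}.\tag{2}$$

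Applying this to $r_K,r_{K-2},\ldots$ we find

$$1-\langle B_K(X)\rangle=\int e^y\rho_{K/2}(dy).\tag{3}$$

The difference $I_+^2\rho_j-I_-^2\rho_j$ equals $\int(x-y)\rho_j(dx)$. So if $\nu_j$ is the barycentre of $\rho_j$, then

$$\rho_{j+1}=\min\big(I_+^2\rho_j,\;I_-^2\rho_j\big).\tag{4}$$

By induction, this choice makes every $\rho_j$ pointwise as small as possible. It is therefore the global optimum for all $K$ at once. Let $c_j$ be the mass of the optimal $\rho_j$. Equation 2 with $f=e^{tx}$ then yields

$$L_K=\sum_{j<K/2}c_je^{\nu_j},\qquad c_j\,t^{2j}e^{t\nu_j}\le\langle e^{tX}\rangle\quad\text{for all real }t.\tag{5}$$

These are the optimal parameters of (Leisink and Kappen, 2002). After centring and normalization, equation 4 is the centered equilibrium transformation of (Pike and Ren, 2014).

Let $\Gamma_k$ be the $k$-th arrival time of a unit rate Poisson process, independent of $X^*$. The measure $e^y\rho_0(dy)$ is the law of $X^*$. To the right of $\nu_j$, the measure $e^y\rho_{j+1}$ arises from $e^y\rho_j$ by a step to the left distributed as $\Gamma_2$. Hence, for any parameters,

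$$1-\langle B_K(X)\rangle\ge\Pr\big(X^*-\Gamma_{2j+2}>\nu_j\text{ for all }j<K/2\big).\tag{6}$$

If all parameters equal $\mu$, then $\rho_{K/2}$ is $I_+^K\rho_0$ to the right of $\mu$ and $I_-^K\rho_0$ to the left. In that case

$$1-\langle B_K(X)\rangle\le\Pr(X^*-\Gamma_K>\mu)+e^\mu\frac{\langle(\mu-X)_+^K\rangle}{K!}.\tag{7}$$

The $B_K$ are Abel–Gontcharoff interpolation polynomials. The link between such polynomials and boundary crossing by a Poisson process is known, see (Picard and Lefèvre, 1996). Here the boundary is not given in advance but is produced by the optimization.

## 3 A LOWER BOUND ON THE COEFFICIENTS

By equation 5, a large coefficient $c_j$ forces $\nu_j$ far to the left, and by equation 6 this keeps the bound away from $Z$. To show that the $c_j$ are large, we follow packets of mass that approach $\nu_j$ from both sides. Equation 4 cannot remove a packet as long as at least as much mass is present on the other side.

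We use the volume

$$\mathrm{vol}\{0<d_1<\cdots<d_k,\ d_i\le i\text{ for all }i\}=V_k=\frac{(k+1)^{k-1}}{k!},$$

see (Stanley and Pitman, 2002). Note that $\log V_k=k-O(\log k)$.

**Lemma 1.** *Let $z_k$ and $m_k>0$ be given for $0\le k\le K$. Suppose that for every $l\le K$ and each sign $\pm$ there are a measure $\pi\le\rho_0$ and a function $S\ge0$ such that, for all $k\le l$,*

*(a) $\int S^k\,d\pi\le m_k$, with equality for $k=l$ (where $S^0=1$);*

*(b) $\pm(x-z_k)\ge(k+1)S(x)$ for $\pi$-almost every $x$.*

*Then $c_j\ge V_{2j}m_{2j}$ whenever $2j\le K$.*

*Proof.* Put $\chi_0=\rho_0$ and $\chi_{k+1}=\min(I_+\chi_k,I_-\chi_k)$. Since $\chi_{k+2}\le I_\pm^2\chi_k$, equation 4 gives $\chi_{2j}\le\rho_j$.

For given $l$ and sign, put $\xi_0^{l,\pm}=\pi$. For $k\ge1$, take the product of $\pi$ and $k$-dimensional Lebesgue measure, restricted to $0<d_1<\cdots<d_k$ with $d_i\le iS(x)$. Let $\xi_k^{l,\pm}$ be its image under the map to $x\mp d_k$. These packets have three properties:

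- The mass of $\xi^{l,\pm}_k$ is $V_k\int S^kd\pi$.
- Dropping the constraint $d_{k+1}\le(k+1)S$ shows that $\xi^{l,\pm}_{k+1}\le I_\pm\xi^{l,\pm}_k$.
- By (b), both $\xi^{l,\pm}_k$ and $\xi^{l,\pm}_{k+1}$ lie in $\{\pm(y-z_k)\ge0\}$ for $k\le l$.

We show by induction on $k$ that $\xi_k^{l,\pm}\le\chi_k$ for all $l\ge k$. This is clear for $k=0$. Assume it for $k$ and let $l\ge k+1$. First,
$$\xi^{l,+}_{k+1}\le I_+\xi_k^{l,+}\le I_+\chi_k .$$
Second, the density of $\xi^{l,+}_{k+1}$ vanishes below $z_k$, and it is at most the mass of $\xi_k^{l,+}$, hence at most $V_km_k$. The packet $\xi_k^{k,-}\le\chi_k$ has mass exactly $V_km_k$ and lies in $(-\infty,z_k]$. So $I_-\chi_k\ge V_km_k$ on $[z_k,\infty)$, and $\xi^{l,+}_{k+1}\le I_-\chi_k$ as well. Thus $\xi^{l,+}_{k+1}\le\chi_{k+1}$, and the other sign is symmetric.

Finally, $\xi_{2j}^{2j,+}\le\chi_{2j}\le\rho_j$ gives the claim. ∎

## 4 CONVERGENCE FOR GENERAL MODELS

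Define $b_k\ge0$ as the unique solution of

$$\big\langle(-X-b_k)_+^k\big\rangle=b_k^k .\tag{8}$$

The sequence is nondecreasing, because $L^k$ norms increase with $k$. It depends only on the states to which $q$ gives more weight than $p$ does.

**Theorem 1.** *$L_K\to1$ if and only if $\Gamma_k>b_k$ for infinitely many $k$, almost surely.*

Call a sequence $\beta_k$ *upper* if almost surely $\Gamma_k\le\beta_k$ for all large $k$. By the Hewitt–Savage zero–one law, a sequence that is not upper is almost surely crossed infinitely often. We will also use that almost surely $\Gamma_{k+1}-\Gamma_k\le2\log k$ for large $k$.

**Lemma 2.** *Changing $\beta_k$ by $O(k^{1/3})$ does not affect whether it is upper.*

*Proof.* Multiply the $i$-th waiting time by $1+i^{-3/5}$, and call the new arrival times $\Gamma_k'$. By the theorem of (Kakutani, 1948), rescaling independent exponential variables by factors $1+\epsilon_i$ with $\sum\epsilon_i^2<\infty$ gives an equivalent product law. Moreover, $\Gamma_k'-\Gamma_k\sim\frac52k^{2/5}$ almost surely. If $\Gamma$ crosses $\beta_k$ infinitely often, then $\Gamma'$ crosses the changed sequence infinitely often, and by equivalence so does $\Gamma$. The converse follows by exchanging the two sequences. ∎

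*Proof of sufficiency.* Suppose that $b_k$ is not upper. It is enough to find good parameters, and we take the nonincreasing sequence $\nu_j=-b_{2j+2}-2\log(j+1)$. By induction, $\rho_{j+1}=I_-^{2j+2}\rho_0$ to the left of $\nu_j$. With $k=2j+2$, the mass of $e^y\rho_{j+1}$ on that side is therefore at most

$$e^{\nu_j}\frac{\langle(\nu_j-X)_+^k\rangle}{k!}\le e^{\nu_j}\frac{b_k^k}{k!}\le e^{\nu_j+b_k}=\frac1{(j+1)^2}.$$

Thus $e^y\rho_{j+1}$ is obtained from $e^y\rho_j$ in three operations: make a step $-\Gamma_2$, delete what lands below $\nu_j$, and add new mass at most $(j+1)^{-2}$. The total mass ever added is finite.

By Lemma 2, $\Gamma_k>b_k+6\log k$ infinitely often. If this holds for a large odd $k$, then $\Gamma_{k-1}>b_{k-1}+4\log k$. Hence $\limsup_j(\Gamma_{2j+2}+\nu_j)=\infty$, so a particle added at any time and place is almost surely deleted later. By dominated convergence, the right hand side of equation 3 tends to zero.

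*Proof of necessity.* Suppose that $b_k$ is upper, and let $\nu_j$ be the optimal parameters.

We first regularize the boundary. The sequence $\tilde b_k=\min(b_k,k+k^{3/5})$ is upper by the law of the iterated logarithm. By Lemma 2, even $\Gamma_{k+1}\le\tilde b_k$ for all large $k$. Choose $k_0\ge1$ with

$$\Pr(\Gamma_{k+1}>\tilde b_k\text{ for some }k\ge k_0)<\frac1{2e},\tag{9}$$

and define

$$v_l=\min_{k_0\le k\le\max(l,k_0)}\frac{\tilde b_k}{k+1},\qquad \beta_l=(l+1)v_l .$$

Then $v_l$ is positive and nonincreasing, $\beta_l$ is nondecreasing, and $\beta_l\le\tilde b_l$ for $l\ge k_0$.

The sequence $\beta_l$ is still upper. To see this, fix $l_1$ and condition on $l$ being the last index in $[k_0,l_1]$ with $\Gamma_{l+1}>\beta_l$. This event depends only on $\Gamma_{l+1},\Gamma_{l+2},\ldots$. Let $k\le l$ attain the minimum in $v_l$. The ratio $\Gamma_{k+1}/\Gamma_{l+1}$ is independent of the event and has mean $(k+1)/(l+1)$. It equals one or has a log-concave beta density. A log-concave variable is at least its mean with probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007), and in that case $\Gamma_{k+1}>\tilde b_k$.

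By equation 9, such an $l$ therefore exists with probability at most $1/2$, for every $l_1$. The zero–one law shows that $\beta_l$ is upper. In particular,

$$1\le v_k\le1+k^{-2/5}\qquad(k\ge k_0).\tag{10}$$

Next we apply Lemma 1 with $z_k=-\beta_k$ and $m_k=av_k^k$, where

$$a=\min\big(\Pr(X\ge0),\ \Pr(X\le-2\beta_{k_0})\big).$$

This number is positive, because $\langle e^X\rangle=1$ and $b_k\to\infty$.

For the plus sign, let $\pi$ be a part of $\rho_0$ of mass $a$ on $[0,\infty)$, and let $S=v_l$. Conditions (a) and (b) follow from $v_l\le v_k$.

For the minus sign and $l\ge k_0$, let $\pi$ be the restriction of $a\rho_0$ to $(-\infty,-\beta_l]$. For $l<k_0$, let $\pi$ be a part of $\rho_0$ of mass $a$ on $(-\infty,-2\beta_{k_0}]$. In both cases $\pi$ has mass at most $a$, and

$$\int(-\beta_l-x)^l\,\pi(dx)\ge a\beta_l^l .$$

In the first case this follows from $\beta_l\le b_l$ and equation 8. We can therefore choose $\kappa\in(0,1]$ such that $S(x)=\kappa(-\beta_l-x)/(l+1)$ has $\int S^ld\pi=av_l^l$. Hölder's inequality gives $\int S^kd\pi\le av_l^k\le m_k$, which is (a). Condition (b) holds because $x+(k+1)S(x)\le-\beta_l\le z_k$.

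Lemma 1 and equations 5 and 10 now give, with $k=2j$,

$$-\nu_j\ge\log c_j\ge\log(aV_k)+k\log v_k\ge\beta_k-O(k^{1/5}).$$

By Lemma 2, almost surely $\Gamma_{2j+2}<-\nu_j-1$ for all large $j$. So for some $j_0$, the event

$$\Gamma_{2j+2}-\Gamma_{2j_0}<-\nu_j-1\quad\text{for all }j\ge j_0$$

has positive probability. Each barycentre $\nu_j$ lies strictly below $\operatorname{ess\,sup}X$, which is nonnegative. Hence the independent event

$$X^*-\Gamma_{2j_0}>\max(-1,\nu_0,\ldots,\nu_{j_0-1})$$

also has positive probability. On the intersection, $X^*-\Gamma_{2j+2}>\nu_j$ for every $j$. By equation 6, $1-L_K$ stays above a positive constant. ∎

The theorem gives a formula for the radius of convergence. Replacing $\Delta H$ by $t\Delta H$ with $t>0$ replaces $b_k$ by $tb_k+O(1)$, provided the partition function stays finite. Since $\Gamma_k/k\to1$, the bounds converge for $t<t_*$ and fail for $t>t_*$, where

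$$\frac1{t_*}=\liminf_{k\to\infty}\frac{b_k}{k}.$$

Unlike the formula for a power series, this involves a lower limit.

## 5 BOLTZMANN MACHINES

With finitely many states $b_k$ is bounded, and the question becomes how many orders are needed. Let

$$\psi(u)=1+u+\log u,$$

and let $\omega=0.27846\ldots$ be its zero. This constant is familiar from the zeros of the truncated exponential series (Szegő, 1924). Let $p_u$ be the distribution with energy $\tilde H-u\Delta H$, in which the perturbation has the opposite sign. We define

$$K_*=\min_{\omega<u\le1/\omega}\frac{\mathrm{KL}(p\,\|\,p_u)}{\psi(u)}.\tag{11}$$

**Theorem 2.** *Consider finite models of size $N\to\infty$. Suppose that $\Lambda(t)=\lim N^{-1}\log\langle e^{tX}\rangle$ is finite and differentiable on the real line, and that $\Lambda'(0)<0$. Then $K_*/N$ has a positive limit, and for every $\epsilon>0$ there is a $c>0$ such that*

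$$L_K\to1\ \text{ if }K\ge(1+\epsilon)K_*,\qquad L_K\le e^{-cN}\ \text{ if }K\le(1-\epsilon)K_*\text{ and }N\text{ is large}.$$

The condition $\Lambda'(0)<0$ says that the first order bound on $\log Z$ has an error proportional to $N$.

*Proof.* Note that $\Lambda(0)=\Lambda(1)=0$, and write

$$D(t,t')=\Lambda(t')-\Lambda(t)-(t'-t)\Lambda'(t),\qquad R(t)=t\Lambda'(t)-\Lambda(t).$$

We have $\mathrm{KL}(p\|p_u)=(1+u)\,\mathbb{E}X^*+\log\langle e^{-uX}\rangle$. By convexity and differentiability, this divided by $N$ converges to $D(1,-u)$, uniformly on $[\omega,1/\omega]$. The limit is positive there, since $\Lambda$ is not affine on $[0,1]$. Hence

$$\frac{K_*}{N}\to\alpha_c=\min_{\omega<u\le1/\omega}\frac{D(1,-u)}{\psi(u)}>0 .$$

Since $L_K$ increases with $K$, it is enough to treat $K=\alpha N+O(1)$ for fixed $\alpha\neq\alpha_c$.

First let $\alpha>\alpha_c$, and let $u$ attain the minimum. We use equation 7 with $\mu=N(\Lambda'(1)+\delta)-K$. Differentiability at one implies $X^*/N\to\Lambda'(1)$ in probability, so the first term tends to zero. The second term is at most

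$$u^{-K}e^{(1+u)\mu}\langle e^{-uX}\rangle=\exp N\big[D(1,-u)-\alpha\psi(u)+(1+u)\delta+o(1)\big],$$

which tends to zero for small $\delta>0$.

For the converse we need some convex geometry. In the appendix we show that, for $\alpha>0$, the two branches of $\Lambda(t)-\alpha\log|t|$ have a unique common tangent $U(\alpha)+y(\alpha)t$. It touches at points $t_-(\alpha)<0<t_+(\alpha)$. With the conventions $t_\pm(0)=0$, $U(0)=0$ and $y(0)=\Lambda'(0)$, the following hold.

(i) The functions $|t_\pm(\alpha)|$ are nondecreasing. For $\alpha>0$, $0\le\alpha'\le\alpha$ and $t=t_\pm(\alpha)$,
$$\pm\big(\Lambda'(t)-y(\alpha')\big)\ge\frac{\alpha'}{|t|},\qquad \alpha'-R(t)-\alpha'\log|t|\le U(\alpha'),$$
with equality in both when $\alpha'=\alpha$.

(ii) As $\alpha\to0$, we have $\alpha/t_\pm(\alpha)\to0$ and $\Lambda'(t_+(\alpha))\to\Lambda'(0)$.

(iii) If $\alpha<\alpha_c$, then $t_+(\alpha)<1$.

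We claim that, uniformly in $2j\le\alpha N$,

$$\log c_j\ge N\big[U(2j/N)-o(1)\big].\tag{12}$$

Let $J$ be the interior of the range of $\Lambda'$, and let $\Lambda^*$ be the Legendre transform of $\Lambda$. Choose $\eta$ and $\gamma>0$ with $\eta\pm\gamma\in J$. Given $\varepsilon>0$, take $\delta\in(0,1)$ so small that $\delta\Lambda^*(\eta\pm\gamma)\le\varepsilon/2$ and $(1-\delta)^\alpha\ge e^{-\varepsilon}$. For $k\le\alpha N$ put

$$z_k=N\big[(1-\delta)y(k/N)+\delta\eta\big],\qquad m_k=(1-\delta)^ke^{NU(k/N)-k-N\varepsilon}.$$

For given $l\le\alpha N$ and sign, put $t=t_\pm(l/N)$ and

$$x_0=(1-\delta)\Lambda'(t)+\delta(\eta\pm\gamma).$$

These points lie in a fixed compact subset of $J$, and convexity gives $\Lambda^*(x_0)\le R(t)+\varepsilon/2$.

Since $\Lambda$ is finite and differentiable, $X/N$ satisfies a large deviation principle with rate $\Lambda^*$. This is the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). As $\Lambda^*$ is continuous on $J$, a finite covering makes the lower bound uniform in $x_0$. So for large $N$ we can take $\pi\le\rho_0$ of mass exactly $e^{-N(R(t)+\varepsilon)}$, carried by $|x/N-x_0|<\delta\gamma/2$. Let $S=(1-\delta)/|t|$, or $S=0$ if $l=0$.

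Condition (a) of Lemma 1 is now the second inequality in (i). The first inequality in (i) gives

$$\pm(x-z_k)\ge kS+N\delta\gamma/2 .$$

By (i) and (ii), $S\le1/|t_\pm(1/N)|=o(N)$, so (b) holds too. Lemma 1 yields $\log c_j\ge N[U(2j/N)-2\varepsilon]-O(\log N)$, which proves equation 12.

Now let $\alpha<\alpha_c$, $\alpha'=2j/N\le\alpha$ and $t=t_+(\alpha)<1$. Equation 5, and equation 12 combined with (i), give

$$\log c_j+t\nu_j\le N\big[\Lambda(t)-\alpha'\log t+o(1)\big],\qquad \log c_j\ge N\big[\alpha'-R(t)-\alpha'\log t-o(1)\big].$$

Subtracting, we get $\nu_j\le N[\Lambda'(t)-\alpha'/t+o(1)]$. Adding $1-t$ times this to the first inequality yields

$$\log c_j+\nu_j\le-N\Big[D(t,1)+\alpha'\Big(\frac1t-1+\log t\Big)-o(1)\Big].\tag{13}$$

The factor multiplying $\alpha'$ is positive. By (ii) there is an $\alpha_1\in(0,\alpha)$ with $\Lambda'(t_+(\alpha_1))<0\le\Lambda'(1)$, so that $D(t_+(\alpha_1),1)>0$. Use equation 13 with $t_+(\alpha_1)$ for $\alpha'\le\alpha_1$, and with $t_+(\alpha)$ for the remaining $\alpha'$. Every term of $L_K$ is then exponentially small, uniformly, and there are only $O(N)$ terms. ∎

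As an example, take the SK-model: $H=\sum_{i<j}w_{ij}s_is_j$ with independent centred Gaussian weights of variance $\sigma_w^2/N$. Let the reference be uniform. Almost surely $N^{-1}\log\langle e^{tH}\rangle$ converges to an even function $F(t)$, given by the Parisi formula (Talagrand, 2006). This function is differentiable (Panchenko, 2008), and it equals $\sigma_w^2t^2/4$ for $\sigma_w|t|\le1$ (Aizenman et al., 1987). Theorem 2 therefore applies with $\Lambda(t)=F(t)-tF(1)$. By convexity,

$$D(1,-u)=F(u)-F(1)+(1+u)F'(1)\ge2uF'(1)\ge\psi(u)F'(1),$$

with equality at $u=1$. Thus $K_*\sim NF'(1)$. **At every temperature, the critical order is asymptotically the mean of $H$ under the model.** For $\sigma_w\le1$ this is $\sigma_w^2N/2$.

Equation 11 also offers a criterion for choosing a factorized reference $\tilde H=\sum_ih_is_i$. If the machine has weights $w_{ij}$ and thresholds $\theta_i$, then $p_u$ has weights $-uw_{ij}$ and thresholds $(1+u)h_i-u\theta_i$. The divergence $\mathrm{KL}(p\|p_u)$ is strictly convex in $h$, and it is smallest when $p_u$ has the same means as $p$. With zero thresholds, symmetry gives $h=0$ for every $u$. So $h=0$ minimizes $K_*$ for all weights, also where it is an unstable mean field solution. This agrees with figure 4 of (Leisink and Kappen, 2002).

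One restriction should be kept in mind. A reference that singles out one of two distant modes can give $\Lambda$ a kink, and then Theorem 2 does not apply.

## 6 APPLICABILITY TO CONTINUOUS MODELS

Theorem 1 can be turned into a condition on the lower tail of $X$. Write $\phi(x)=\sqrt{x\log\log x}$ and $c_*=\sqrt{2\omega(1+\omega)}=0.8438\ldots$.

**Corollary.** *If $\Pr(X<-x)\le e^{-\omega x+c\phi(x)}$ for large $x$ and some $c<c_*$, then $L_K\to1$. If the reverse inequality holds for large $x$ and some $c>c_*$, then $\lim L_K<1$.*

*Proof.* We have $\langle(-X-b)_+^k\rangle=\int_0^\infty ks^{k-1}\Pr(X<-b-s)\,ds$. Insert a tail $e^{-\omega x+f(x)}$ and put $b=k+d$ with $d=o(k)$. Stirling's formula and $\psi(\omega)=0$ give

$$\log\frac{\langle(-X-b)_+^k\rangle}{b^k}=-(1+\omega)d+\log\mathbb{E}\,e^{f(b+\Gamma_k/\omega)}+O\Big(\log k+\frac{d^2}k\Big).\tag{14}$$

An inequality for the tail gives the corresponding inequality here. Take $f=c\phi$, where we may assume $c\ge0$. The middle term is then $(c\sqrt{1+1/\omega}+o(1))\phi(k)$. The lower estimate follows from the law of large numbers. For the upper estimate, bound the eventually concave function $\phi$ by its tangent at $b+k/\omega$; the linear part contributes $O(\log\log k)$.

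Thus equation 14 changes sign at $d=(c/\sqrt{\omega(1+\omega)}+o(1))\phi(k)$, and this bounds $b_k-k$ from the appropriate side. Since $\limsup(\Gamma_k-k)/\phi(k)=\sqrt2$ almost surely, Theorem 1 gives both claims. ∎

By Markov's inequality, the bounds converge whenever

$$\int q^{1+\omega}p^{-\omega}<\infty ,$$

that is, whenever the Rényi divergence of order $1+\omega$ of $q$ from $p$ is finite.

Now let $p$ and $q$ be Gaussian, and let $\lambda$ be the largest eigenvalue of $\Sigma_q\Sigma_p^{-1}$. In terms of a standard normal vector, $-X$ is a quadratic form with largest coefficient $(\lambda-1)/2$, plus an affine function. For $\lambda>1$ this gives

$$\log\Pr(X<-x)=-\frac{x}{\lambda-1}+O(\sqrt x),$$

and for $\lambda\le1$ the tail is lighter than any exponential. Whatever the dimension and the means, we conclude that

$$L_K\to1\iff\lambda\le1+1/\omega=4.5911\ldots\tag{15}$$

For $\lambda>1$, all Rényi divergences of order below $1+1/(\lambda-1)$ are finite. Hence the order $1+\omega$ cannot be lowered.

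The extra variational parameters make a difference here. Let $T_K$ be the best bound with all parameters equal, as in (Bamler et al., 2017), and let $\Phi$ be the standard normal distribution function. We claim that

$$\frac{b_k-k}{\sqrt k}\to z\in[-\infty,\infty]\quad\Longrightarrow\quad T_K\to1-\Phi(z).\tag{16}$$

Equation 7 with $\mu=-b_K-\log K$, together with the central limit theorem, gives $\limsup(1-T_K)\le\Phi(z)$. For the converse, fix a finite $z'<z$ and put $b=K+z'\sqrt K$, so that $b\le b_{K-1}$ for large $K$. For $y\ge-b+\log K$ and large $K$,

$$e^yI_-^K\rho_0(y)\ge Ke^{-b}\frac{b^{K-1}}{(K-1)!}\ge1\ge e^yI_+^K\rho_0(y).$$

The last expression is the density of $X^*-\Gamma_K$. For every $\mu$, the remainder in equation 3 is therefore at least $\Pr(X^*-\Gamma_K\ge-b+\log K)$, which tends to $\Phi(z')$. This proves equation 16.

For Gaussians with equal means and $\lambda>1$, the error in the logarithm of the tail is only $O(\log x)$. Equation 14 and a rescaling then give $b_k=\omega(\lambda-1)k+O(\log k)$. So $T_K$ tends to $1$, $\frac12$ or $0$ according as $\lambda$ is below, at or above $1+1/\omega$. At the threshold, one parameter recovers half of $Z$ and the full family recovers all of it. Above the threshold, the one-parameter bound collapses as the order grows.

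Finally, these thresholds belong to the polynomials $B_K$ and not to the moments they use. The lower bounds from Gauss quadrature (Gordon, 1968) converge whenever the moments determine the law of $X$, which holds for every pair of Gaussians. We have not determined the limit of $L_K$ when it is below one, nor the critical order when $\Lambda$ has a kink.

## APPENDIX

Here we prove the facts on the common tangent used in section 5. For $\alpha>0$, the function $\Lambda_\alpha(t)=\Lambda(t)-\alpha\log|t|$ is strictly convex on each half line. Define

$$g_\pm(y)=\inf_{\pm t>0}\big[\Lambda_\alpha(t)-yt\big].$$

On $J$ both infima are attained, and both functions are continuous. The function $g_+$ decreases strictly and tends to $-\infty$ at the right end of $J$. The function $g_-$ increases strictly and tends to $-\infty$ at the left end, beyond which it equals $-\infty$. So they meet at exactly one point $y(\alpha)$, with a common value $U(\alpha)$. This is the common tangent.

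The tangent to $\Lambda_\alpha$ at $t$ has slope $\Lambda'(t)-\alpha/t$ and intercept $\alpha-R(t)-\alpha\log|t|$. For $t>0$, it stays below the negative branch exactly when its slope is at least $y(\alpha)$, that is, when $t\ge t_+(\alpha)$. Computing the gap at the point $-u$, we find

$$t\ge t_+(\alpha)\iff D(t,-u)\ge\alpha\,\psi(u/t)\quad\text{for all }u>0.\tag{17}$$

Since $D\ge0$, the right hand condition remains true when $\alpha$ is lowered. Hence $t_+$ is nondecreasing, and by reflection so is $|t_-|$. When the point of tangency moves away from zero, the slope moves outwards and the intercept decreases. This gives (i) for $\alpha'>0$. For $\alpha'=0$ it is just the convexity of $\Lambda$.

Equality of the two slopes reads

$$\Lambda'(t_+)-\Lambda'(t_-)=\frac{\alpha}{t_+}+\frac{\alpha}{|t_-|}>0.\tag{18}$$

Thus $\alpha\psi(|t_-|/t_+)=D(t_+,t_-)>0$, so that $|t_-|/t_+>\omega$. By reflection, this ratio is also below $1/\omega$. As $\alpha\to0$, the two points therefore both tend to zero or both stay away from zero. In the first case the left hand side of equation 18 tends to zero, and in the second case the right hand side does. Since $\Lambda'(t_-)\le\Lambda'(0)\le\Lambda'(t_+)$, this proves (ii).

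For (iii), note that $D(1,-u)/(1+u)$ is nondecreasing in $u$, while $\psi(u)/(1+u)$ is positive and decreasing for $u\ge1/\omega$. So $\alpha_c$ is also the minimum of $D(1,-u)/\psi(u)$ over all $u>\omega$. If $\alpha<\alpha_c$, equation 17 gives $t_+(\alpha)\le1$. Equality would imply $D(1,t_-)=\alpha\psi(|t_-|)$ with $|t_-|>\omega$, and hence $\alpha\ge\alpha_c$, a contradiction.
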